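# Convex Optimal Control Problems of Fixed Dimension in Logarithmically Many Sweeps

Claude

*Autonomous unpublished manuscript*

Pantoja's algorithm, implemented by Automatic Differentiation, gives one Newton step for an $N$-step optimal control problem at the cost of a number of function evaluations which does not depend on $N$. We ask how many sweeps through the time steps are needed to solve the whole problem.

We consider problems with affine dynamics, bounded convex costs and bounded convex constraint sets, for which a trajectory is known that satisfies the constraints with relative margin $r$. The numbers $p$ of controls and $q$ of states per step are fixed. No smoothness, strong convexity, stability or controllability is assumed.

We show that $\lceil\log_2(8N/r\varepsilon)\rceil$ sweeps give a feasible trajectory within $\varepsilon$ of optimal. In each sweep every stage cost is evaluated a number of times which is polynomial in $\log(N/r\varepsilon)$, and the stages can be treated simultaneously. The standard bound for interior point methods is larger by a factor of order $\sqrt N$.

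Applying the method recursively gives, for any fixed $\beta>0$, an algorithm with $N^{1+\beta}$ real arithmetic operations and parallel time $N^\beta$, up to powers of the same logarithm.

These powers are large, and grow with $p$ and $q$. The results are complexity bounds, and we do not put the algorithms forward for practical use.

**1. Introduction.** We wish to choose controls $u_i\in R^p$ so as to minimize

$$z=\sum_{i=0}^{N-1}F_i(x_i,u_i)\qquad\text{subject to}\qquad x_{i+1}=f_i(x_i,u_i),\quad (x_i,u_i)\in\Omega_i$$

where $x_0\in R^q$ is given and $N\ge2$. A terminal cost or constraint can be included in the last stage. We make the following assumptions.

(A1) The maps $f_i$ are affine, and their coefficients are known.

(A2) Each $\Omega_i$ is compact and convex. Each $F_i$ is convex and continuous on $\Omega_i$, with $0\le F_i\le1$.

(A3) We know a trajectory $(x_i^0,u_i^0)$ and a number $0<r\le 1/2$ such that $\Omega_i$ contains the cube of radius $r$ about $(x_i^0,u_i^0)$, and lies in the cube of radius 1 about the same point.

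The bounds of 1 are a matter of scaling. A *stage evaluation* reports whether a point lies in $\Omega_i$, and if so returns the value of $F_i$ there. Thus $N$ stage evaluations correspond to one evaluation of $z$. A *sweep* visits each stage once and makes some evaluations there, not necessarily along a single trajectory. Arithmetic is exact, and square roots and comparisons count as operations.

Let $0<\varepsilon\le1$ and put $\Lambda=\log_2(8N/r\varepsilon)$. Constants implied by $O(\cdot)$ may depend on $p$ and $q$.

**Theorem 1.1.** Under (A1)–(A3), a deterministic algorithm finds a feasible trajectory whose cost is within $\varepsilon$ of the minimum in $\lceil\Lambda\rceil$ sweeps. Each sweep makes

$$O\left(\Lambda^2(\log N)^{(p+q+2)(6q+19)}\right)$$

evaluations at each stage, and no information passes between stages during a sweep. The calculation between sweeps uses no evaluations, and for fixed $p,q$ its operation count is polynomial in $N$ and $\Lambda$.

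**Theorem 1.2.** Fix $p,q$ and $\beta>0$. There is a constant $k$ such that, under (A1)–(A3), such a trajectory can be found with $O(N\Lambda^k)$ stage evaluations and $O(N^{1+\beta}\Lambda^k)$ operations, in parallel time $O(N^\beta\Lambda^k)$. Here a stage evaluation takes unit time, and the constants depend also on $\beta$.

Christianson [5] showed that the Newton direction of Pantoja [16] costs $O(p+q)$ function evaluations and $O((p+q)^3)$ further operations per time step, which is most useful when $q$ is small and $N$ is large. This leaves open how the number of iterations depends on $N$.

Given self-concordant barriers for the stages, path following needs $O(\sqrt N\Lambda)$ Newton steps [15], each of which is a Riccati calculation [17]. A single step can be parallelized in time [19], but the steps follow one another. For linear programs the total work can be made nearly linear in $N$ [8], still with about $\sqrt N$ successive steps.

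The closest earlier result is that of Dong, Jiang, Lee, Padmanabhan and Ye [7]. They minimize a sum of Lipschitz convex functions, each of few variables, with a nearly linear total number of subgradient calls. Their dependence on dimension is far better than ours. However, they choose each call in the light of the previous ones, and do not organize the calls into few sweeps.

Dual dynamic programming does proceed by sweeps. Its bounds in [11][12] grow with the horizon and as a power of $1/\varepsilon$, and dimension-free bounds are given in [2]. At the other extreme, tabulating each $F_i$ on a grid takes a single sweep, but needs a power of $N/\varepsilon$ evaluations per stage. For general convex functions, a number of parallel rounds polynomial in the number of variables is unavoidable [4]. We know of no earlier worst case bound under (A1)–(A3) in which both the sweeps and the evaluations per stage are polylogarithmic.

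Like Dantzig–Wolfe decomposition [6], our method keeps a polyhedral inner model of each stage. Suppose that some trajectory of the model is a mixture in which the unknown optimum has a small weight. Refining the model near that trajectory allows the weight to be multiplied. The difficulty is that we do not know which trajectory it is. We show that polylogarithmically many points per stage serve for all trajectories of the model at once. This is where the small state dimension is used. For sums of functions of one variable, an analogous reduction to logarithmically many linear programs is due to Hochbaum and Shanthikumar [10].

Section 2 restates the problem in terms of cones. Section 3 proves a covering property of monotone sums of low rank, on which everything else rests. In Section 4 we use it to choose the points and refine the model. Sections 5 and 6 prove the two theorems, and the last section discusses their limitations.

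**2. Chains, Cones and Spanners.** A *chain problem* is to minimize $\sum_{i<N}c_i\cdot y_i$ subject to

$$y_i\in K_i,\qquad G_iy_i=H_{i+1}y_{i+1}$$

Each *link* $G_iy_i=H_{i+1}y_{i+1}$ consists of at most $q$ linear equations. Each $K_i$ is a compact convex set in a space of dimension less than $n$, which contains the cube of radius $r$ about 0 and lies in the cube of radius 1. We require $\|c_i\|_1\le1$, and write $z^*$ for the minimum.

The control problem has this form with $n=p+q+2$. Take $y_i=(x_i-x_i^0,u_i-u_i^0,s_i)$, omitting the first component when $i=0$. Define $K_i$ by $(x_i,u_i)\in\Omega_i$ and $F_i(x_i,u_i)/2-1\le s_i\le1$, and minimize $\sum s_i$. Accuracy $\varepsilon/2$ here gives accuracy $\varepsilon$ in the control problem, and membership of $K_i$ is decided by one stage evaluation. From now on $\varepsilon$ denotes the accuracy required in the chain problem, and implied constants depend on $n$ and $q$.

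*Notation.* Let $C_i=\{\theta(1,y):\theta\ge0,\ y\in K_i\}$ and $o=(1,0)$. We write $\theta(\cdot)$ for the first coordinate. A *trajectory* is a sequence $v=(v_i)$, where $v_i=(\theta,y_i)$, the number $\theta=\theta(v)$ is the same for all $i$, and the $y_i$ satisfy the links. Trajectories form a vector space $X$. Put $c(v)=\sum c_i\cdot y_i$, and let $v^*$ be an optimal trajectory with $\theta=1$.

A *model* $P$ consists of finitely generated cones $P_i\subseteq C_i$, each containing $(1,y)$ whenever $\|y\|_\infty\le r$. A *model trajectory* has $v_i\in P_i$ for all $i$. The least cost of a model trajectory with $\theta=1$ is written $z_P$. The cone of linear forms which are nonnegative on $P_i$ is $P_i^*$.

The algorithm learns about $C_i$ in only one way. To *capture* a point $v$ with tolerance $\eta>0$ is to add points of $C_i$ to the generators of $P_i$, so that afterwards

$$v\in C_i\quad\Longrightarrow\quad v+\eta o\in P_i$$

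In the control problem one stage evaluation suffices: we add $v$ if it lies in $C_i$. The tolerance is needed only in Section 6.

Let $D$ be a compact set whose linear span has dimension $k$. A *spanner* of $D$ is a set of points $y_1,\dots,y_k\in D$ such that every $y\in D$ equals $\sum\alpha_jy_j$ with all $|\alpha_j|\le4$. This is the approximate barycentric spanner of Awerbuch and Kleinberg [1]. Points of largest absolute determinant form one, by Cramer's rule. If $D$ lies in a convex cone $P$, then

$$4\sum_jy_j-y\in P\qquad\text{for all }y\in D\tag{2.1}$$

Following [1], a spanner can be computed if we can maximize the modulus of a linear form over $D$ to within a factor 2. Choose each $y_j$ in turn by doing this for a nonzero form $\lambda_j$ on the span which vanishes at $y_1,\dots,y_{j-1}$. The matrix $\lambda_j(y_i)$ is triangular, so no $k$ points of $D$ have determinant more than $2^kk!$ times that of the $y_j$ in modulus. Now maximize each $|\alpha_j|$ in the same way, and exchange $y_j$ for the point found if that point has $|\alpha_j|\ge2$. Each exchange at least doubles the determinant. After at most $\log_2(2^kk!)$ exchanges we therefore have a spanner.

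**3. Monotone Sums of Low Rank.** Fix $d\ge1$, and put

$$\ell=1+\lceil\log_2N\rceil,\qquad\rho=16d^2,\qquad\kappa=(1+4\rho)^2$$

Let $A$ and $B$ be polytopes containing the origin, in two finite dimensional spaces. Let $J$ be an interval of at most $N$ steps. Step $i$ leads from time $i$ to time $i+1$, and the *times* of an interval are the ends of its steps. For $i\in J$ let $S_i(a,b)$ be a bilinear form which is nonnegative on $A\times B$.

We say that $(J,A\times B)$ has *type* $(k,m)$, where $m>0$, if there are bilinear forms $U_t$ of rank at most $k$, linear forms $\varphi_i\ge0$ on $A$ and $\psi_i\ge0$ on $B$, and numbers $\chi_i\ge0$, such that throughout $A\times B$

$$|S_i-(U_{i+1}-U_i)|\le\varphi_i(a)+\psi_i(b)+\chi_i\tag{3.1}$$

$$|U_t|\le m,\qquad\sum_{i\in J}\varphi_i\le m,\qquad\sum_{i\in J}\psi_i\le m,\qquad\sum_{i\in J}\chi_i\le m\tag{3.2}$$

In the application, $U_t$ is just the partial sum of the $S_i$. The error terms arise in the induction.

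For a single pair $(a,b)$ these conditions give $\sum S_i(a,b)\le5m$. The next result allows $b$ to be replaced at every step by the worst member of a set, drawn from a short list.

**Proposition 3.1.** For $0\le k\le d$ there are numbers $M_k,\Gamma_k=O(\ell^{3k+3})$, with constants depending only on $d$, for which the following holds. If $(J,A\times B)$ has type $(k,m)$, then for each $i\in J$ there is a list $\mathcal B_i$ of at most $M_k$ polytopes contained in $B$. For every $(a,b)\in A\times B$ we can select $B_i\in\mathcal B_i$ with $b\in B_i$ and

$$\sum_{i\in J}\ \max_{b'\in B_i}S_i(a,b')\le\Gamma_km$$

Proof: We use induction on $k$, with $M_{-1}=\Gamma_{-1}=0$.

Bisect $J$ repeatedly down to single steps. This gives a tree of intervals with at most $\ell$ levels. Write $I^+$ for the parent of $I$, and $\varphi_I,\psi_I,\chi_I$ for sums over $I$. Let $\Sigma=\{2^{-j}m:0\le j<\ell\}$. For $\sigma\in\Sigma$ define

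$$R(I,\sigma)=\{a\in A:\varphi_I(a)\le\sigma\}\times\{b\in B:\psi_I(b)\le\sigma\}$$

Note that $R(I,m)=A\times B$. We write $\|U\|_R$ for the maximum of $|U|$ on $R$.

*Runs.* Take any $I\ne J$ in the tree, and any $\sigma,\tau\in\Sigma$ with $\sigma\ge\chi_I$. Put $R=R(I,\sigma)\cap R(I^+,\tau)$. This is again a product of polytopes containing the origin. Since $S_i\ge0$, (3.1) gives

$$U_{t'}\ge U_t-3\sigma\quad\text{on }R,\qquad\text{for times }t\le t'\text{ of }I\tag{3.3}$$

Each $U_t$ is the scalar product of linear images of $a$ and of $b$ in $k$ dimensions. Take spanners of the images of the two factors of $R$, and form all pairs of chosen preimages. Doing this for every time of $I$, and including $(0,0)$, gives a finite set $W\subseteq R$ with

$$\|U_t\|_R\le\rho\max_W|U_t|$$

Let $h_t^+$ be the least number $2^j\sigma$, $j\ge0$, which bounds $U_{t'}$ above on $W$ for all times $t'\le t$ of $I$. Let $h_t^-$ be the least such number which bounds $-U_{t'}$ above on $W$ for all times $t'\ge t$ of $I$. Both sequences are monotone and take values in $\Sigma$. So the times of $I$ fall into fewer than $2\ell$ *runs* of consecutive times, on each of which both are constant. Call $h=\max(h^+,h^-)$ the *height* of the run. Then

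$$\|U_t\|_R\le\rho h\qquad\text{throughout the run}\tag{3.4}$$

Call the run *high* if $h\ge16\sigma$. A high run has a pivot $(a_0,b_0)\in W$ with

$$|U_t(a_0,b_0)|\ge h/4\qquad\text{throughout the run}\tag{3.5}$$

Indeed, if $h=h^+$ then some point of $W$ has $U_{t'}>h/2$ at or before the first time of the run. By (3.3) its value stays above $h/2-3\sigma\ge h/4$. If $h=h^-$, argue backwards from the last time. When $k=0$ there are no high runs.

*Reducing the rank.* On a high run define

$$U_t'(a,b)=U_t(a,b)-\frac{U_t(a,b_0)\,U_t(a_0,b)}{U_t(a_0,b_0)}$$

This is Wedderburn's rank reduction [18]. The left kernel of $U_t'$ contains that of $U_t$ and also $a_0$, so $U_t'$ has rank at most $k-1$.

Consider a step with both ends in the run, and write $\Delta$ for change over that step. By (3.4) and (3.5), the fraction changes on $R$ by at most

$$4\rho|\Delta U(a,b_0)|+4\rho|\Delta U(a_0,b)|+16\rho^2|\Delta U(a_0,b_0)|$$

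By (3.1) we have $|\Delta U|\le S_i+\varphi_i+\psi_i+\chi_i$. Hence (3.1) holds on $R$ for $U'$, with

$$\varphi_i'(a)=\kappa\left(\varphi_i(a)+S_i(a,b_0)\right)\qquad\psi_i'(b)=\kappa\left(\psi_i(b)+S_i(a_0,b)\right)$$

$$\chi_i'=\kappa\left(\chi_i+\varphi_i(a_0)+\psi_i(b_0)+S_i(a_0,b_0)\right)$$

On $R$, the sum of the $S_i$ over the steps of the run is at most $2\rho h+3\sigma$. Each new error term therefore sums to at most $\kappa(2\rho h+6\sigma)\le3\kappa\rho h$. Also $|U_t'|\le\rho h+4\rho^2h\le3\kappa\rho h$. So the steps of the run, together with $R$, have type $(k-1,3\kappa\rho h)$.

*The lists.* Put into $\mathcal B_i$ the second factor of $R(I,\sigma)$, for every $I$ containing $i$ and every $\sigma\in\Sigma$. Also, for every $(I,\sigma,\tau)$ such that both ends of step $i$ lie in one high run, put in the list for step $i$ which the induction gives for that run. We may thus take

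$$M_k=\ell^2+\ell^3M_{k-1}$$

*The selection.* Fix $(a,b)$. Put $\sigma_J=m$. For $I\ne J$ let $\sigma_I$ be the least member of $\Sigma$ which is at least $\max(\varphi_I(a),\psi_I(b),\chi_I)$. Then $(a,b)\in R(I,\sigma_I)$ and $\sigma_I\le\sigma_{I^+}$. For $I\ne J$ we have $\sigma_I\le2(\varphi_I(a)+\psi_I(b)+\chi_I)+m/N$. The intervals on each level are disjoint, so

$$\sum_I\sigma_I\le7\ell m,\qquad\sum_{I\ne J}\sigma_{I^+}\le14\ell m\tag{3.6}$$

Say that a step $i\in I$ is *quiet in* $I$ if $|U_i|$ and $|U_{i+1}|$ are at most $16\rho\sigma_I$ on $R(I,\sigma_I)$. In that case (3.1) gives

$$S_i\le35\rho\sigma_I\qquad\text{on }R(I,\sigma_I)\tag{3.7}$$

If step $i$ is quiet in the interval $\{i\}$, select the second factor of $R(\{i\},\sigma_{\{i\}})$. These steps contribute at most $245\rho\ell m$ in all.

Consider any other step $i$. Every step is quiet in $J$, so there is an interval $I$ containing $i$ such that $i$ is quiet in $I^+$ but not in $I$. For $\tau\in\Sigma$ with $\tau\ge\sigma_{I^+}$ put

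$$R_\tau=R(I,\sigma_I)\cap R(I^+,\tau),\qquad D(\tau)=\max\left(\|U_i\|_{R_\tau},\|U_{i+1}\|_{R_\tau}\right)$$

Each $R_\tau$ contains $(a,b)$. By the choice of $I$ we have $D(\sigma_{I^+})\le16\rho\sigma_{I^+}$ and $D(m)>16\rho\sigma_I$. Halving both members of a pair in $R_{2\tau}$ gives a pair in $R_\tau$, so $D(2\tau)\le4D(\tau)$. Hence the least $\tau$ with $D(\tau)>16\rho\sigma_I$ satisfies

$$16\rho\sigma_I<D(\tau)\le64\rho\sigma_{I^+}\tag{3.8}$$

Now look at the runs belonging to $(I,\sigma_I,\tau)$.

If the two ends of step $i$ lie in different runs, select the second factor of $R(I^+,\sigma_{I^+})$. By (3.7) the step contributes at most $35\rho\sigma_{I^+}$. For a given $I$ there are at most $2\ell^2$ such steps, counting all values of $\tau$.

Otherwise both ends lie in one run, of height $h$. By (3.4) and (3.8) the run is high. By (3.5) and (3.8) we have $h\le256\rho\sigma_{I^+}$. Use the selection which the induction gives for $(a,b)$ on this run. All the steps assigned to the run together contribute at most $768\kappa\rho^2\Gamma_{k-1}\sigma_{I^+}$. For a given $I$ there are at most $2\ell^2$ runs.

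Summing over $I$ with (3.6), we may take

$$\Gamma_k=245\rho\ell+28\ell^3\left(35\rho+768\kappa\rho^2\Gamma_{k-1}\right)$$

QED

**4. Refining the Model.** From now on $d=q+2$. We first choose the points about which the model is to be refined.

**Proposition 4.1.** Let $P$ be a model, let $-5N\le\zeta\le z_P-\varepsilon/2$, and put $\nu(v)=c(v)-\zeta\theta(v)$. There are sets $E_i$ of $O(\ell^{(3d+4)n})$ points, and a number $\Gamma=O(\ell^{3d+3})$ depending only on $N,n,q$, with these properties.

(i) Each $e\in E_i$ satisfies $e-o/5N\in P_i$ and $\theta(e)\le9n/\varepsilon$.

(ii) For every model trajectory $v$ with $\nu(v)\le1$ there are points $e_i\in E_i$ and a trajectory $w$ with

$$e_i-v_i\in P_i,\qquad w_i-e_i\in P_i,\qquad\nu(w)\le\Gamma$$

Proof: Let $A$ be the set of model trajectories with $\nu\le1$. On $A$ we have $\nu\ge\varepsilon\theta/2$, so $\theta\le2/\varepsilon$ and $A$ is a polytope.

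Let $Y$ be the space of pairs $(\mu,\lambda)$, where $\lambda$ is a number and the $\mu_i$ are linear forms with

$$\sum_i\mu_i(v_i)=\lambda\nu(v)\qquad\text{for all }v\in X$$

Define $B\subseteq Y$ by $\mu_i\in P_i^*$ and $0\le\lambda\le1$. On $B$ we have $\sum\mu_i(o)=-\lambda\zeta\le5N$. Since $P_i$ contains the cone over the cube of radius $r$, the coefficients of $\mu_i$ are at most $5N/r$ in modulus. So $B$ is a polytope.

Put $S_i=\mu_i(v_i)$ and $U_t=\sum_{i<t}S_i$. On $A\times B$ we have $S_i\ge0$ and $0\le U_t\le1$. We claim that $U_t$ has rank at most $d$ on $X\times Y$. This is clear for $t=0$ and $t=N$. For other $t$, suppose that $v\in X$ satisfies the at most $q+2$ equations

$$\theta=0,\qquad G_{t-1}y_{t-1}=0,\qquad\sum_{i<t}c_i\cdot y_i=0$$

Replacing $v_i$ by zero for $i\ge t$ gives another trajectory, on which $\nu$ vanishes. Hence $U_t(v,\cdot)=0$ on $Y$, which proves the claim. We therefore have type $(d,1)$ with no error terms. Let $\mathcal B_i$ be the lists from Proposition 3.1.

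For each $B'\in\mathcal B_i$ take a spanner of $\{\mu_i:(\mu,\lambda)\in B'\}$, and let $\omega_{B'}$ be four times its sum. Then $\omega_{B'}\in P_i^*$. For $(\mu,\lambda)\in B'$ and $v\in A$ we have, using (2.1),

$$\omega_{B'}-\mu_i\in P_i^*,\qquad\omega_{B'}(v_i)\le4n\max_{B'}S_i(v,\cdot)\le4n\tag{4.1}$$

Call the numbers $2^j/N\le8n$, $j\ge0$, *thresholds*. Consider any choice of at most $n$ pairs $(\omega,h)$, each consisting of one of these forms and a threshold. Take a spanner of the polytope

$$Q=\{y\in P_i:\ \theta(y)\le2/\varepsilon,\ \ \omega(y)\le h\text{ for the chosen pairs}\}$$

Let $\tilde e$ be four times its sum, and put $e=\tilde e+o/5N$ into $E_i$. There are $O((M_d\ell)^n)$ choices, and (i) holds.

Now let $v\in A$. For each form $\omega$ at stage $i$, let $h_\omega$ be the least threshold which is at least $\omega(v_i)$. Then $h_\omega\le2\omega(v_i)+1/N$. Choose the pairs $(\omega,h_\omega)$ corresponding to a spanner of the finite set $\{\omega/h_\omega\}$. Let $Q$, $\tilde e_i$ and $e_i$ belong to this choice.

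We have $v_i\in Q$, so $e_i-v_i\in P_i$ by (2.1). The chosen forms $\omega/h_\omega$ lie between 0 and 1 on $Q$. By the spanner property, every form $\omega$ at this stage is at most $4nh_\omega$ on $Q$. Thus

$$\omega(\tilde e_i)\le16n^2\left(2\omega(v_i)+1/N\right)\tag{4.2}$$

Take any $(\mu,1)\in B$, and select $B_i$ for $v$ and $(\mu,1)$ by Proposition 3.1. Using (4.1) and (4.2) with $\omega=\omega_{B_i}$ gives

$$\sum_i\mu_i(e_i)\le128n^3\Gamma_d+16n^2+1$$

Call the right hand side $\Gamma$. The points $e_i$ do not depend on $\mu$. By linear programming duality,

$$\min\{\nu(w):w\in X,\ w_i-e_i\in P_i\}=\max\Big\{\sum_i\mu_i(e_i):(\mu,1)\in B\Big\}$$

The program on the left is feasible because $o$ is interior to each $P_i$, and it is bounded below by zero. This gives (ii).

QED

Next we refine one stage about one point $e$. We drop the subscript $i$, and let $n$ stand for the dimension of this stage's cone. Put

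$$D_C=\{y:e\pm y\in C\},\qquad D_P=\{y:e\pm y\in P\}$$

Translated to $e$, these symmetric convex bodies are the Macbeath regions [13] of the two cones.

**Algorithm 4.2 (Local refinement)**

We are given $0<\delta\le1/2$ and a point $e$ satisfying Proposition 4.1(i). Repeat the following steps $1+\lceil n\log_2(180n^2N/r\varepsilon)\rceil$ times.

Step 1. Choose $n$ vertices of $D_P$ with the largest absolute determinant, and use them as a basis.

Step 2. In these coordinates, let $y$ run over the grid of mesh $1/\lceil2n/\delta\rceil$ in $[-4,4]^n$. Capture each point $e+y$ with tolerance $\eta=\delta/10N$.

STOP

**Proposition 4.3.** At the end of Algorithm 4.2 we have $(1-\delta)D_C\subseteq D_P$.

Proof: Consider one pass, and put $D=D_C\cap[-4,4]^n$. This set is convex and symmetric, and contains the unit ball of the 1-norm. If $y\in D$, then all points within 1-norm distance $\delta/2$ of $(1-\delta/2)y$ lie in $D$. These include the corners of a grid cell containing $(1-\delta/2)y$. After Step 2, convexity gives

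$$e+(1-\delta/2)y+\eta o\in P$$

Since $\delta e/2-\eta o\in P$, we obtain $(1+\delta/2)e+(1-\delta/2)y\in P$, and hence $e+(1-\delta)y\in P$. Thus $(1-\delta)D\subseteq D_P$.

If $D=D_C$ we are done, because later passes only enlarge $P$. Otherwise $D$ has a point with a coordinate equal to 4. The new $D_P$ then has a point with a coordinate at least 2, so the largest determinant has at least doubled.

In the original coordinates, $D_P$ contains the cube of radius $r/10N$, and $D_C$ lies in the cube of radius $2\theta(e)\le18n/\varepsilon$. So the largest determinant lies between $(r/10N)^n$ and $(18n^2/\varepsilon)^n$. It cannot double in every pass.

QED

**5. The Sweep Algorithm.** We now combine the two constructions.

**Algorithm 5.1 (Solution of a chain problem)**

Initially each $P_i$ is the cone over the cube of radius $r$. Put $\delta=1/6\Gamma$. Repeat Steps 1 to 3 a total of $\lceil\log_2(4N/r\varepsilon)\rceil$ times.

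Step 1. Find a model trajectory with $\theta=1$ and cost $\hat z\le z_P+\varepsilon/2$.

Step 2. For $0\le j\le\lceil\log_2(2N/\varepsilon)\rceil$ form the sets $E_i$ of Proposition 4.1 with $\zeta=\zeta_j=\hat z-2^j\varepsilon$.

Step 3. At each stage $i$, apply Algorithm 4.2 to every point found for that stage in Step 2.

Finally perform Step 1 once more, and return its trajectory.

STOP

The values $\zeta_j$ lie in the range required by Proposition 4.1. Only Step 3 makes captures, and it is a single sweep in which the stages act independently.

**Proposition 5.2.** Algorithm 5.1 returns a feasible trajectory with cost at most $z^*+\varepsilon$.

Proof: Feasibility holds because $P_i\subseteq C_i$. The gap $g=z_P-z^*$ never increases, and it suffices to show that finally $g\le\varepsilon/2$.

Put $\nu_*(v)=c(v)-z^*\theta(v)$. Then $\nu_*(v^*)=0$, and $\nu_*\ge g\theta$ on model trajectories. Say that the model has *error bound* $\Delta$ if there are a model trajectory $v$ and a number $\gamma>0$ with

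$$v_i-\gamma v_i^*\in C_i\quad\text{for all }i,\qquad\nu_*(v)\le\gamma\Delta\tag{5.1}$$

This implies $\theta(v)\ge\gamma$, and hence $g\le\Delta$. The initial model has error bound $2N/r$: take $v_i=o$ and $\gamma=r/2$. We show that, as long as $g>\varepsilon/2$, each sweep halves the error bound.

Take the least $j$ with $\zeta_j\le z^*$, which exists because $\hat z-z^*\le2N$. Then

$$z^*-\zeta_j\le\max(\varepsilon,\hat z-z^*)\le2g$$

So the corresponding form $\nu$ satisfies $\nu_*\le\nu\le3\nu_*$ on model trajectories. Scale $v$ and $\gamma$ in (5.1) so that $\nu(v)=1$. Then $1\le3\gamma\Delta$. Let $e_i$ and $w$ be given by Proposition 4.1(ii). Then $w$ is a model trajectory, and $\nu_*(w)\le\Gamma$.

Both $\gamma v_i^*$ and $e_i-\gamma v_i^*=(e_i-v_i)+(v_i-\gamma v_i^*)$ lie in $C_i$. Hence $2\gamma v_i^*-e_i$ lies in the set $D_C$ belonging to $e_i$. By Proposition 4.3, after the sweep $P_i$ contains

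$$e_i+(1-\delta)(2\gamma v_i^*-e_i)=\delta e_i+\gamma'v_i^*,\qquad\text{where }\gamma'=2(1-\delta)\gamma\ge\gamma$$

It also contains $\delta(w_i-e_i)$. Therefore

$$v'=\delta w+\gamma'v^*$$

is a trajectory of the new model. We have $v_i'-\gamma'v_i^*=\delta w_i\in C_i$, and

$$\nu_*(v')=\delta\nu_*(w)\le1/6\le\gamma'\Delta/2$$

This is (5.1) with $\Delta/2$ in place of $\Delta$.

QED

**Proposition 5.3.** Let $L=\log_2(4N/r\varepsilon)$. Each sweep of Algorithm 5.1 makes $O(L^2\ell^{(6d+7)n})$ captures per stage. If each capture adds $O(L)$ generators, then for fixed $n,q$ the rest of the algorithm uses a number of operations polynomial in $N$ and $L$.

Proof: There are $O(L)$ values of $\zeta$, and $O(\ell^{(3d+4)n})$ points per stage for each. Each point needs $O(L)$ passes over a grid with $O(\ell^{(3d+3)n})$ members. This gives the first claim.

The number of generators of each $P_i$ is consequently polynomial in $L$. Since $n$ is fixed, we can enumerate facets, vertices and bases within a stage in polynomial time. The construction in Proposition 3.1 has depth at most $d$, and each step belongs to $O(\ell^{3d})$ subproblems. Apart from linear algebra and comparisons, it remains to perform Step 1, and to find polynomially many spanners of linear images of polytopes contained in $A$ or $B$.

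We use the following property of the ellipsoid method [14]. Suppose that a polytope, given by inequalities, lies in a known ball of radius $R_1$ and contains some ball of radius $R_0$. Then we can find a point of it which maximizes a given linear form to within a fraction $\xi$ of its range. The operation count is polynomial in the dimension, the number of inequalities and $\log(R_1/R_0\xi)$.

This deals with Step 1. For a polytope containing the origin, taking $\xi=1/4$ and both signs of the form gives the factor 2 required in Section 2. So we need only check that $\log(R_1/R_0)=O(L)$ for the polytopes concerned.

Outer bounds for $A$ and $B$ were given in the proof of Proposition 4.1. The set $A$ contains all points of $X$ within $r/20N$ of $(o,\dots,o)/10N$ in the maximum norm.

For $B$, note that $\nu-\varepsilon\theta/4$ is nonnegative on model trajectories. By Farkas' lemma it equals $\sum\mu_i'(v_i)$ on $X$, for some $\mu_i'\in P_i^*$. Put $\mu_i=\mu_i'+\varepsilon\theta/4N$. Since $\|v_i\|_\infty\le\theta$ on $C_i$, the set $B$ contains all points of $Y$ within $\varepsilon/8nN$ of $(\mu,1)/2$.

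Finally, each level of the construction in Proposition 3.1 replaces a polytope by one which contains $1/2N$ times it. This adds only $O(\ell)$ to the logarithm of the ratio.

QED

Theorem 1.1 follows on applying these two propositions to the chain problem of Section 2, with accuracy $\varepsilon/2$, $n=p+q+2$ and $d=q+2$.

**6. Parallel Implementation.** The calculation between sweeps may take a high power of $N$ operations. We avoid this by treating a group of consecutive stages as a single stage. To do so we must capture points using approximate optimization in place of a membership test. The argument is the usual one relating optimization to membership [9].

**Proposition 6.1.** Let $\theta>0$ and $\xi=\min(1,\eta/\theta)$. The point $\theta(1,y)$ can be captured with tolerance $\eta$ by $O(\log(2/r\xi))$ calls of a routine which, given $a$ with $\|a\|_1\le1/r$, returns a point of $K_i$ maximizing $a\cdot y'$ to within $\xi/4$. Each call adds at most one generator, and the other work is polynomial in the numbers of calls and generators.

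Proof: Let $K'$ be the section $\theta=1$ of $P_i$. Its polar $K'^\circ=\{a:a\cdot y'\le1\text{ for all }y'\in K'\}$ contains the 1-norm ball of radius 1, and lies in that of radius $1/r$. Apply the ellipsoid method (bisection in dimension one) to

$$Q=\{a\in K'^\circ:a\cdot y\ge1+\xi/2\}$$

If the centre $a$ is not in $Q$, cut it off with a violated inequality. Otherwise call the routine. If $y\in K_i$, the point returned has $a\cdot y'>1$. Adding it to $K'$ then cuts off $a$. If instead $a\cdot y'\le1$, we know that $y\notin K_i$ and stop. The set $Q$ only shrinks, so it stays inside the ellipsoid.

Suppose that $y\in K_i$, and that some $a$ in the final polar has $a\cdot y>1+\xi$. Then $Q$ contains the 1-norm ball of radius $\xi/6$ about $(1-\xi/6)a$. After $O(\log(2/r\xi))$ cuts the ellipsoid has too little volume for this. Hence $y/(1+\xi)\in K'$, and so $\theta(1,y)+\eta o\in P_i$.

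QED

Proof of Theorem 1.2: Fix an integer $h$, and let $b=\lceil N^{1/h}\rceil$. Arrange the stages as the leaves of a tree of height $h$, in which each node is a group of consecutive stages and has at most $b$ children.

The *summary* of a partial trajectory on a group consists of its two outer link values and its cost, at most $2q+1$ numbers in all. The *body* of the group is the set of summaries of its feasible partial trajectories. The summary of a node, and the links between its children, are linear in the data of the children. So maximizing a linear form over the body of a node is a chain problem with at most $b$ stages. At every level we may take $n=\max(p+q+2,2q+2)$.

We choose coordinates from the leaves upwards. Suppose that the bodies of the children lie between cubes of radii $r'$ and 1. Within the space of their coordinates satisfying the internal links, project orthogonally along the kernel of the summary map. Take orthonormal coordinates for the image, and divide by $\sqrt{bn}$. The body of the node then lies between cubes of radii $r'/(n\sqrt b)$ and 1. Each vertex of its inner cube lifts to points in the inner cubes of the children.

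At each node we solve the chain problem by Algorithm 5.1, after scaling the objective. Captures at a leaf use a stage evaluation. Captures at any other child use Proposition 6.1, with recursive calls as the routine.

We store with each generator a feasible partial trajectory which realizes it. The solution at a node is, for each child, a convex combination of at most $n$ generators. The same combinations of the stored trajectories join up to give a feasible partial trajectory for the node.

From one level to the next, the reciprocals of the radii, tolerances and accuracies change at most polynomially in $N$, $1/r$ and $1/\varepsilon$. Since $h$ is fixed, their logarithms are all $O(\Lambda)$.

By Propositions 5.3 and 6.1 there is therefore a constant $k_0$, depending on $p$ and $q$ but not on $h$, with the following property. A call at a node makes $O(\Lambda^{k_0})$ calls at each child, and uses $O(b^{k_0}\Lambda^{k_0})$ operations apart from assembling its trajectory. Assembly takes a number of operations proportional to the length of the group, and $O(\log N)$ parallel time. Different children work simultaneously.

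Each node or leaf is thus called $O(\Lambda^{k_0h})$ times. The total number of operations is $O(Nb^{k_0}\Lambda^{k_0(h+1)})$, and the parallel time is $O(b^{k_0}\Lambda^{k_0(h+1)})$. Choose $h\ge k_0/\beta$, so that $b^{k_0}=O(N^\beta)$.

QED

**7. Conclusions.** For convex control problems of fixed dimension satisfying (A1)–(A3), the entire minimization needs only logarithmically many sweeps, and the equivalent of polylogarithmically many function evaluations. The factor $\sqrt N$ in the iteration bound for path following is therefore not forced by these problems. Nor is it needed in the parallel time of an algorithm whose work is almost linear in $N$.

The dynamics enter the proof of Theorem 1.1 at one point only: the partial sums of the pairing between a trajectory and a system of multipliers have rank at most $q+2$. The same narrow interface between past and future makes Pantoja's Newton step cheap.

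The results do not cover nonlinear dynamics or rounding error, and they make no claim for $q$ growing with $N$. Even for small $q$, the power of $\log N$ is too large to be useful. We do not know whether a method which solves only linear-quadratic subproblems, and so could reuse the Automatic Differentiation implementation of [5], can attain a polylogarithmic number of sweeps under the same assumptions.
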